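# Tight Margin-Based Generalization Bounds for Typical Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin-based generalization bounds apply to every hyperplane with a large margin on the training data. Grønlund, Kamma and Larsen showed that such bounds must contain a logarithmic factor, by exhibiting one bad hyperplane. We ask whether bad hyperplanes are typical.

For hard margins they are not. Given $m$ samples from a ball of radius $R$ in any dimension, the average error of all hyperplanes with margin $\theta$ is $O(((R/\theta)^2+\ln(1/\delta))/m)$ with probability $1-\delta$. This rate is optimal among all learning algorithms.

For soft margins we determine the worst-case average error in high dimension up to constant factors, and it is not always optimal. Tolerating just $(R/\theta)^2$ margin violations can increase the error by a factor $\Theta(\ln\ln m)$, even on separable data.

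## 1 Introduction

A Support Vector Machine (SVM) [CV95] classifies data with the hyperplane that lies farthest from the training points. The classic explanation of its success, going back to [BST99], uses only that the margin is large. It therefore applies to a whole set of hyperplanes.

To describe this set, let $X$ be the ball of radius $R$ in $\mathbb R^d$, let $\mathcal D$ be a distribution over $X\times\{-1,1\}$, and let $S\sim\mathcal D^m$. Write $\mathcal L_{\mathcal D}(w)=\Pr_{(x,y)\sim\mathcal D}[y\langle x,w\rangle\le0]$, and let $\mathcal L_S^\theta(w)$ be the fraction of points in $S$ with $y\langle x,w\rangle\le\theta$. The hyperplanes with margin $\theta$ on all but a $\tau$ fraction of the sample form the set
$$\mathcal H_S^{\theta,\tau}=\{w\in\mathbb R^d:\ \|w\|\le1,\ \mathcal L_S^\theta(w)\le\tau\}.$$
It has positive volume whenever it is nonempty. Margin bounds describe its worst member. We study its typical member, through the average
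$$\overline{\mathcal L}_{\mathcal D}(\mathcal H_S^{\theta,\tau})=\mathbb E_{w\sim\mathcal H_S^{\theta,\tau}}[\mathcal L_{\mathcal D}(w)],$$
where $w$ is drawn uniformly. We abbreviate $k=(R/\theta)^2$.

### 1.1 Previous Generalization Bounds

Grønlund, Kamma and Larsen [GKL20] nearly determined the error of the worst member, and Larsen and Schalburg [LS25] closed the remaining gap. With probability $1-\delta$, every unit vector $w$ and every margin with $1\le k\le m$ satisfy, for $\tau=\mathcal L_S^\theta(w)$,
$$\mathcal L_{\mathcal D}(w)\le\tau+O\left(\sqrt{\tau\cdot\frac{k\ln(e/\tau)+\ln(e/\delta)}m}+\frac{k\ln(em/k)+\ln(e/\delta)}m\right).\tag{1}$$

There are two lower bounds in [GKL20]. The *existential* one shows that, for large $k$ and $m\ge k^{1.001}$, some hyperplane with margin $\theta$ on the whole sample may have error $\Omega(k\ln m/m)$. The *algorithmic* one shows that no learner can guarantee error below $\tau+\Omega(k/m+\sqrt{\tau k/m})$. For $\tau=0$ the two differ by a factor $\ln m$.

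One member of $\mathcal H_S^{\theta,0}$ is known to lie at the good end of this gap. Hanneke and Kontorovich [HK26] proved that the exact maximum margin hyperplane has error $O((k+\ln(1/\delta))/m)$. Their proof uses the optimality conditions of the SVM problem.

Typical classifiers have also been studied. Herbrich, Graepel and Williamson [HGW04] used PAC-Bayes bounds to show that most consistent classifiers are good when the consistent ones occupy a large volume. This approach gives no dimension-free bound here, since $\mathcal H_S^{\theta,0}$ occupies at most an $e^{-d/(2k)}$ fraction of the ball. Theisen, Klusowski and Mahoney [TKM21] observed experimentally that bad interpolating classifiers are rare, and analyzed equicorrelated data. Chen and El Alaoui [CE26] study a uniformly random hyperplane with a prescribed margin, asymptotically and for specific data models such as Gaussian mixtures. For arbitrary distributions we know of no dimension-free bound on the average that improves on (1).

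### 1.2 Our Contributions

Our first result shows that, for hard margins, the average hyperplane matches the algorithmic lower bound.

**Theorem 1.** *Let $d\ge1$, $R>0$ and $\delta\in(0,1)$, and let $\mathcal D$ be any distribution over $X\times\{-1,1\}$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $\theta>0$ with $\mathcal H_S^{\theta,0}\neq\emptyset$ satisfies*
$$\overline{\mathcal L}_{\mathcal D}(\mathcal H_S^{\theta,0})=O\left(\frac{k+\ln(1/\delta)}m\right).$$

By Markov's inequality, 99% of the hyperplanes with margin $\theta$ attain the optimal rate. As $\theta$ increases to the maximum margin, the set shrinks to the SVM solution. The theorem thus contains the bound of [HK26] as a limiting case, apart from their treatment of ties and their use of the empirical radius.

One might now expect the average over $\mathcal H_S^{\theta,\tau}$ to be $O(\tau+k/m)$ for every $\tau$. This is false. The next two theorems give the correct rate in high dimension, the usual setting for kernels.

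**Theorem 2.** *In the setting of Theorem 1, suppose that $m\ge2$ and $d\ge1024m^2$. With probability at least $1-\delta$, all $\theta>0$ and $\tau\in(0,1]$ with $\mathcal H_S^{\theta,\tau}\ne\emptyset$ satisfy*
$$\overline{\mathcal L}_{\mathcal D}(\mathcal H_S^{\theta,\tau})=O\left(\frac{k+\ln(1/\delta)}m+\tau\ln\Big(e+\frac{k\sqrt{\ln m}}{\tau m}\Big)\right).$$

**Theorem 3.** *There is a constant $C$ with the following property. Suppose that $\ln^2m\le k\le m^{1/1000}$ and that $\tau m$ is an integer with $k/\sqrt{\ln m}\le\tau m\le k\sqrt{\ln m}/C$. For every sufficiently large $d$ there is a distribution $\mathcal D$, separable with margin larger than $\theta$, such that with probability at least $0.99$ over $S\sim\mathcal D^m$, at least 99% of the vectors $w\in\mathcal H_S^{\theta,\tau}$ satisfy*
$$\mathcal L_{\mathcal D}(w)=\Omega\left(\tau\ln\frac{k\sqrt{\ln m}}{\tau m}\right).$$

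Take $\delta$ constant. For $\tau$ outside the range of Theorem 3, the bound of Theorem 2 is $O(\tau+k/m)$. Hence Theorem 3 and the algorithmic lower bound together show that Theorem 2 is tight for all $\tau\le0.49$ when $\ln^2m\le k\le m^{1/1000}$.

At $\tau=k/m$ the worst-case average is $\Theta(k\ln\ln m/m)$. This lies strictly between the optimal rate $k/m$ and the rate $k\ln m/m$ of the worst hyperplane. Our proofs give the same tight rate for an SVM trained after an adversary has removed $\tau m$ sample points.

Theorem 2 determines the error up to a constant factor, so it does not describe the excess over $\tau$. We leave open both that question and the soft margin case in low dimension.

## 2 Hard Margin Upper Bound

In this section we prove Theorem 1. Replace each labeled point by $z=yx/R$, which lies in the unit ball, and each $w$ by $v=(R/\theta)w$. We call $\langle v,z\rangle$ the *score* of $z$. Define
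$$K_S(r,b)=\{v:\ \|v\|\le r,\ \langle v,z\rangle\ge b\text{ for all }z\in S\},\qquad K_S(r)=K_S(r,1).$$
Up to a null set, $\mathcal H_S^{\theta,0}$ becomes $K_S(r)$ with $r=\sqrt k$. Positive volume implies $r>1$.

We write $|K|$ for the volume of a convex body and $c(K)$ for its centroid. We use two classical facts.

- **Brunn–Minkowski.** For nonempty compact convex sets $E_j$ and positive weights $\lambda_j$ summing to one, $|\sum_j\lambda_jE_j|\ge\prod_j|E_j|^{\lambda_j}$.
- **Grünbaum [Grü60].** A closed halfspace containing $c(K)$ contains at least a $1/e$ fraction of $K$.

**Key Tools and Techniques.** We divide test points according to their score under the centroid. When this score is not far below one, a volume comparison bounds the chance of a mistake. For the other points we follow [HK26] and count the sets of points that all receive low scores once they are deleted from a larger sample. The reduction to counting (Claim 8) and the induction on variance (Lemma 9) are theirs, stated here in a more general form.

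That induction needs a point whose deletion moves the solution appreciably. In [HK26] the optimality conditions of the SVM supply one, but a centroid does not satisfy those conditions. We instead take a Minkowski average of the bodies obtained from different deletions. If no suitable point exists, a slight dilation of this average is a large, nearly feasible body for all the deletions at once. This forces most of the centroids to be close together.

We first attach a length scale to each body.

**Claim 4.** *If $K=K_S(r)$ has positive volume, there is an $N\ge d$ such that for all $b\le1$ and $\rho>0$,*
$$|K_S(\rho,b)|\le|K|\exp\big(N(1-b)+N(\rho/r-1)\big).\tag{2}$$

*Proof.* By Brunn–Minkowski, $\ln|K_S(\rho,b)|$ is concave in $(\rho,b)$. It is finite near $(r,1)$, so it has a supergradient $(N/r,-A)$ there. Monotonicity in $b$ gives $A\ge0$. Since $|K_S(\lambda r,\lambda)|=\lambda^d|K|$, we have $d\ln\lambda\le(N-A)(\lambda-1)$ for all $\lambda>0$. This forces $N=A+d$, and (2) follows from $A\le N$. ∎

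We take the least such $N$ and call $\sigma=r/\sqrt N$ the *width* of $K$. The next proof is the usual derivation of concentration from uniform convexity [GM87, ABV98], combined with (2).

**Claim 5.** *Let $K=K_S(r)$ have width $\sigma$. Let $\rho\ge r$ and $\gamma\ge0$, and let $Q\subseteq K_S(\rho)$ be a convex body with $|Q|\ge e^{-\gamma}|K|$. Then*
$$\|c(Q)-c(K)\|^2\le4(\rho^2-r^2)+4\sigma^2(2+\gamma).\tag{3}$$
*Consequently, for $\|z\|\le1$ and $a>0$,*
$$\Pr_{v\sim K}[\langle v-c(K),z\rangle\ge a]\le e^{2-a^2/(4\sigma^2)}.\tag{4}$$

*Proof.* Let $a$ be the distance between the centroids, and assume $a>0$. Cut each body through its centroid, orthogonally to $c(Q)-c(K)$, and keep the part facing away from the other centroid. The resulting sets $E\subseteq K$ and $F\subseteq Q$ are at distance at least $a$. By Grünbaum and Brunn–Minkowski, $|(E+F)/2|\ge e^{-1-\gamma/2}|K|$.

The parallelogram law gives $(E+F)/2\subseteq K_S(\rho')$, where $\rho'^2=\rho^2-a^2/4$. Hence (2) yields
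$$-1-\gamma/2\le N(\rho'/r-1)\le(\rho'^2-r^2)/(2\sigma^2),$$
which rearranges to (3). For (4), apply (3) with $\rho=r$ to $Q=\{v\in K:\langle v-c(K),z\rangle\ge a\}$, if this set has positive volume. ∎

The two kinds of test points are handled by the following lemmas. In both, $N$ and $\sigma$ refer to $K=K_S(r)$.

**Lemma 6.** *With probability at least $1-\delta/2$, for every $r$ with $|K|>0$ and every integer $\omega\ge1$,*
$$\Pr_{v\sim K,\,z\sim\mathcal D}[1-\omega\le\langle v,z\rangle<1]=O\left(\frac{N\omega+r+\ln(1/\delta)}m\right).$$

**Lemma 7.** *With probability at least $1-\delta/2$, for every rational $r$ with $|K|>0$, and for $\omega=\lceil32\sigma\rceil$,*
$$\Pr_{z\sim\mathcal D}[\langle c(K),z\rangle\le1-\omega/2]=O\left(\frac{r^2+\ln(1/\delta)}m\right).$$

We derive the theorem from the lemmas before proving them.

*Proof of Theorem 1.* Assume both conclusions hold. The average error over $K_S(r)$ is continuous in $r$, so we may take $r$ rational. Let $\omega=\lceil32\sigma\rceil$. By Lemma 7, it remains to consider points $z$ with $s:=\langle c(K),z\rangle>1-\omega/2$.

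Fix such a point, and put
$$F(a)=\Pr_{v\sim K}[\langle v,z\rangle\le a],\qquad P(z)=\Pr_{v\sim K}[1-\omega\le\langle v,z\rangle<1].$$
The function $F$ is log-concave by Brunn–Minkowski. Since $1-\omega<s-\omega/2$, this gives
$$F(1-\omega)\,F(s+\omega/2)\le F(1)\,F(s-\omega/2).$$
Let $\kappa=e^{2-\omega^2/(16\sigma^2)}\le e^{-62}$. By (4), $F(s-\omega/2)\le\kappa$ and $F(s+\omega/2)\ge1-\kappa$. Also $F(1)\le F(1-\omega)+P(z)$. It follows that
$$F(1-\omega)\le2\kappa P(z)\qquad\text{and}\qquad F(1)\le2P(z).$$

The probability of a mistake on $z$ is $F(0)$. There are two cases.

- If $\omega=1$, then $F(0)\le2\kappa P(z)$. Moreover $\kappa\le16e\sigma^2$, so $\kappa N\le16er^2$.
- If $\omega\ge2$, then $F(0)\le2P(z)$. Moreover $\sigma>1/32$ and $\omega\le64\sigma$, so $N\omega\le64r^2/\sigma\le2048r^2$.

In either case, integrating over $z$ and applying Lemma 6 gives $O((r^2+\ln(1/\delta))/m)$. ∎

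For the rest of the section, fix an integer $t_0=O(\ln(e/\delta))$ with $\sum_{t\ge t_0}t^3e^{-t}\le\delta/2$. For a sequence $U=(z_1,\dots,z_{m+t})$ and a set $T$ of $t$ indices, $U\setminus T$ denotes the sample of the other $m$ points.

### 2.1 Points Near the Margin

*Proof of Lemma 6.* Fix $r'$, $\omega$ and an integer $t\ge1$. Call a sample $S$ *regular* if $|K_S(r')|>0$ and $|K_S(r',1-\omega)|\le e^t|K_S(r')|$. For regular $S$ let
$$Z(S)=\Pr_{v\sim K_S(r'),\,z\sim\mathcal D}[1-\omega\le\langle v,z\rangle<1],$$
and otherwise let $Z(S)=0$.

Draw $U\sim\mathcal D^{m+t}$. Let $C_T$ be the set of $v\in K_{U\setminus T}(r')$ under which every point of $T$ has score in $[1-\omega,1)$. By Jensen's inequality and exchangeability,
$$\mathbb E[Z^t]\le\binom{m+t}t^{-1}\,\mathbb E\sum_{T:\ U\setminus T\text{ regular}}\frac{|C_T|}{|K_{U\setminus T}(r')|}.$$
The sets $C_T$ are disjoint subsets of $K_U(r',1-\omega)$. By regularity, each denominator is at least $e^{-t}|K_U(r',1-\omega)|$. So the sum is at most $e^t$, and $\mathbb E[Z^t]\le(et/m)^t$. Thus $Z\le e^2t/m$ except with probability $e^{-t}$.

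Take a union bound over all $t\ge t_0$, $\omega\in[t]$ and $r'\in\{j/t:j\in[t^2]\}$. Given $r$ and $\omega$, choose $t=\lceil t_0+N\omega+r+1\rceil$ and $r'=\lceil rt\rceil/t$. Then $N(r'/r-1)\le1$. By (2), $S$ is regular and $|K_S(r')|\le e|K_S(r)|$. The probability in the lemma is therefore at most $eZ\le e^3t/m$. ∎

### 2.2 Points Far Beyond the Margin

We now prove Lemma 7, starting with the reduction to counting.

**Claim 8.** *Fix $b\in\mathbb R$. Associate with each sample $S$ a countable set of vectors $\mathcal U(S)$, measurably and independently of the order of $S$. Suppose that for every $U$, at most $e^{ct}$ sets $T$ of size $t$ admit a $u\in\mathcal U(U\setminus T)$ with $\langle u,z_i\rangle\le b$ for all $i\in T$. Then with probability at least $1-e^{-t}$,*
$$Z(S):=\sup_{u\in\mathcal U(S)}\Pr_{z\sim\mathcal D}[\langle u,z\rangle\le b]\le e^{c+1}t/m.$$

*Proof.* Interpret an empty supremum as zero. Given $S$, a set of $t$ fresh points has the stated property with probability at least $Z(S)^t$. Exchangeability gives $\mathbb E[Z^t]\le e^{ct}/\binom{m+t}t\le(e^ct/m)^t$. Apply Markov's inequality. ∎

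For the count we use the following notation. Fix $z_1,\dots,z_n$ in the unit ball. Let $\mathcal F$ be a nonempty family of subsets of $[n]$, and let each $T\in\mathcal F$ carry a vector $u_T$ with $\|u_T\|^2\le k$. Put $B_T=\{i:\langle u_T,z_i\rangle<1\}$. For $T$ uniform in a nonempty subfamily $\mathcal G$, define
$$\bar u=\mathbb Eu_T,\qquad V=\mathbb E\|u_T-\bar u\|^2,\qquad p_i=\Pr[i\in B_T],\qquad\Delta_i=\mathbb E[1-\langle u_T,z_i\rangle\mid i\in B_T],$$
with $\Delta_i=0$ if $p_i=0$. Note that $V\le k$. An index is *active* if $0<p_i<1$. The next two lemmas are proved in Appendix A.

**Lemma 9.** *Let $H\ge0$, and let $\pi_i(T)\ge0$ be arbitrary numbers. Let $\Psi:[0,\infty)\to[0,\infty)$ be concave, nondecreasing, and differentiable on $(0,\infty)$. Suppose that every subfamily $\mathcal G$ with $\ln|\mathcal G|>H$ has an active index with*
$$p_i\ln(e/p_i)\le\tfrac12\Psi'(V)\,p_i\Delta_i^2+\mathbb E\pi_i(T).\tag{5}$$
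*Then $\ln|\mathcal F|\le H+\Psi(k)+\max_T\big(2|B_T|+\sum_i\pi_i(T)\big)$.*

**Lemma 10.** *Let $v$ be uniform in a convex body. Let $f_1,\dots,f_t$ be nonnegative convex functions on $\mathbb R^d$ with $\mathbb Ef_i(v)\le1$. For every $\Lambda\ge2$,*
$$\Pr[f_i(v)\le\Lambda\text{ for all }i]\ge e^{-2t/\Lambda}.$$

Now fix numbers $k\ge1$ and $\Delta\ge1/2$, and an integer $t\ge10^6k$. Let $\mathcal U(S)$ consist of the centroids of those bodies $K_S(r)$ that have positive volume, width at most $\Delta/16$, and rational radius with $k-2^{-8}\le r^2\le k$.

Given $U$, let $\mathcal F$ be the family counted in Claim 8 for $b=1-\Delta$. For each $T\in\mathcal F$ choose a witnessing body $K_T=K_{U\setminus T}(r_T)$, and let $u_T=c(K_T)$. Under $u_T$, points in $T$ have score at most $1-\Delta$ and all other points have score at least one. In particular $B_T=T$.

**Claim 11.** *Let $\mathcal G\subseteq\mathcal F$ have at least two members, and put $\eta=V/(100t)$. Some active index satisfies $p_i\Delta_i>\eta^3/(8\Delta^2)$.*

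*Proof.* Distinct members $T,T'$ satisfy $\|u_T-u_{T'}\|\ge\Delta$. Two independent draws from $\mathcal G$ differ with probability at least $1/2$, so
$$V\ge\Delta^2/4\ge1/16.\tag{6}$$
Also $\eta\le1/100$. Put $\Lambda=4\Delta^2/\eta\ge100$. Suppose the claim fails. Then $p_i\Delta_i\le\eta^2/(2\Lambda)$ whenever $p_i<1$.

*Trimming the bodies.* For $i\in T$ let $d_i(T)=1-\langle u_T,z_i\rangle\ge\Delta$. Integrating (4) gives
$$\mathbb E_{v\sim K_T}(1-\langle v,z_i\rangle)_+\le d_i(T)+e^2\sqrt\pi\,\Delta/16\le2d_i(T).$$
By Lemma 10, the body
$$K_T'=\{v\in K_T:\ \langle v,z_i\rangle\ge1-2\Lambda d_i(T)\text{ for all }i\in T\}$$
has volume at least $e^{-2t/\Lambda}|K_T|$.

*Averaging them.* Let $\mathcal G'$ consist of the $\lceil\eta|\mathcal G|\rceil$ members with the largest values of $|K_T|$, and let $\nu$ be the smallest of these values. Less than an $\eta$ fraction of $\mathcal G$ has $|K_T|>\nu$. The Minkowski average
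$$M=\frac1{|\mathcal G'|}\sum_{T\in\mathcal G'}K_T'$$
lies in the ball of radius $\sqrt k$ and has volume at least $e^{-2t/\Lambda}\nu$. For $v\in M$ and any $i$ with $p_i<1$,
$$1-\langle v,z_i\rangle\le\frac{2\Lambda}{|\mathcal G'|}\sum_{T\in\mathcal G':\,i\in T}d_i(T)\le\frac{2\Lambda p_i\Delta_i}\eta\le\eta.$$
Let $Q=M/(1-\eta)$ and $\rho^2=k(1+3\eta)\ge k/(1-\eta)^2$. If $T\in\mathcal G$ and $i\notin T$, then $p_i<1$. Hence $Q\subseteq K_{U\setminus T}(\rho)$ for every $T\in\mathcal G$.

*Comparing centroids.* If $|K_T|\le\nu$, then (3) applies with $\gamma=2t/\Lambda$ and gives
$$\|u_T-c(Q)\|^2\le12k\eta+\frac1{64}+\frac{\Delta^2}{32}\Big(1+\frac t\Lambda\Big).$$
For the remaining members, $\|u_T-c(Q)\|^2\le(\sqrt k+\rho)^2\le5k$. Using (6) and $k\le t$, we obtain
$$V\le\mathbb E\|u_T-c(Q)\|^2\le17k\eta+\frac1{64}+\frac{\Delta^2}{32}+\frac{t\eta}{128}\le V\Big(0.17+\frac14+\frac18+\frac1{12800}\Big)<V,$$
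a contradiction. ∎

*Proof of Lemma 7.* The index from Claim 11 has $\Delta_i\ge\Delta\ge1/2$, so $1/p_i\le(2\Delta_i/\eta)^3$. Since $1+3\ln a\le6\sqrt a$ and $2\Delta_i\ge1$,
$$\ln(e/p_i)\le6\sqrt{2\Delta_i/\eta}\le240\,\Delta_i^2\sqrt{t/V}.$$
This is (5) with $\Psi(V)=960\sqrt{tV}$ and $\pi_i=0$. Lemma 9 with $H=0$ gives $\ln|\mathcal F|\le960\sqrt{tk}+2t\le3t$. So Claim 8 applies with $c=3$.

Take a union bound over all $t\ge t_0$, all multiples $k\in[1,10^{-6}t]$ of $2^{-8}$, and all $\Delta$ with $2\Delta\in[t]$. There are at most $t^2$ pairs $(k,\Delta)$ for each $t$. Given $r$, choose
$$k=2^{-8}\lceil2^8r^2\rceil,\qquad\Delta=\omega/2,\qquad t=\lceil t_0+10^6k\rceil.$$
Since $\sigma\le r$, we have $\omega\le33r\le t$. Moreover $c(K_S(r))\in\mathcal U(S)$. The probability in the lemma is therefore at most $e^4t/m$. ∎

## 3 Soft Margin Upper Bound

In this section we prove Theorem 2. With $q=\lfloor\tau m\rfloor$, the rescaled set $\mathcal H_S^{\theta,\tau}$ agrees up to a null set with the union of the bodies $K_{S'}(r)$, over subsamples $S'$ that omit at most $q$ points.

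Let $u(S')$ be the SVM solution for $S'$, that is, the shortest vector giving every point of $S'$ score at least one. The main step is a bound on all these solutions at once. It holds in every dimension.

**Lemma 12.** *Let $m\ge2$. With probability at least $1-\delta$, the following holds for all integers $k\ge1$ and $q\ge0$. If $S'$ omits at most $q$ points of $S$, and $u(S')$ exists with $\|u(S')\|^2\le k$, then*
$$\Pr_{z\sim\mathcal D}[\langle u(S'),z\rangle\le1/2]=O(t/m),\qquad t=\Big\lceil k+q\ln\Big(e+\frac{k\sqrt{\ln m}}q\Big)+\ln\frac1\delta\Big\rceil.$$
*The middle term of $t$ is zero when $q=0$.*

*Proof of Theorem 2.* We may assume that $r^2\le m$ and $\tau<1$, as the bound is otherwise trivial. Fix $S'$ such that $K=K_{S'}(r)$ has positive volume, and let $u=u(S')$. The width of $K$ satisfies $\sigma^2\le r^2/d\le1/(1024m)$.

Let $\Pi$ be the orthogonal projection onto the span of $S'$. Then $\Pi u=u$, and $\Pi c(K)=c(K)$ by symmetry. Every $v\in K$ satisfies $\|u\|\le\|\Pi v\|$. Hence the affine map $v\mapsto v+(u-\Pi v)/2$ sends $K$ onto a body $Q\subseteq K$. This body has volume at least $2^{-m}|K|$ and centroid $(c(K)+u)/2$. By (3),
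$$\|c(K)-u\|^2\le16\sigma^2(2+m)<1/16.$$
So if $\langle u,z\rangle>1/2$, then (4) gives $\Pr_{v\sim K}[\langle v,z\rangle\le0]\le e^{2-16m}\le4^{-m}$.

Apply Lemma 12 with the integers $\lceil r^2\rceil$ and $q$. For $v\in K$ we get $\mathcal L_{\mathcal D}(v)\le O(t/m)+g_{S'}(v)$, where $g_{S'}\ge0$ and $\int_Kg_{S'}\le4^{-m}|K|$. There are at most $2^m$ subsamples, so the average error over the union of the bodies is at most $O(t/m)+2^{-m}$. Finally, $t$ is nondecreasing in $q$, so we may replace $q$ by $\tau m$. ∎

*Proof of Lemma 12.* Fix $k$ and $q$. We may assume $t\le m$, and we put $n=m+t$. Let $\mathcal U(S)$ be the set of solutions $u(S')$ described in the lemma. We show that the family $\mathcal F$ counted in Claim 8, for $b=1/2$, has size $e^{O(t)}$. This suffices, because $e^{-t}\le\delta e^{-k-q}$ and $\sum_{k\ge1,q\ge0}e^{-k-q}<1$.

Choose a witness $u_T$ for each $T\in\mathcal F$. Then $T\subseteq B_T$ and $|B_T\setminus T|\le q\le t$. Restoring constraints that a minimizer already satisfies does not change it. So $u_T$ is the shortest vector with score at least one outside $B_T$. Put
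$$V_0=\frac t{32\ln(2n+1)}.$$
We distinguish subfamilies $\mathcal G$ by their variance.

*Small variance.* Suppose $V\le V_0$. At least half of the members satisfy $\|u_T-\bar u\|^2\le2V_0$. We encode each of them by the Perceptron argument [Nov62]. Start from $v=\bar u$ and perform the following updates for as long as possible.

- If some $i\notin B_T$ has $\langle v,z_i\rangle\le3/4$, add $z_i/4$ to $v$.
- If some $i\in T$ has $\langle v,z_i\rangle>3/4$, subtract $z_i/4$ from $v$.

Each update decreases $\|v-u_T\|^2$ by at least $1/16$. There are thus at most $32V_0$ updates, and at most $(2n+1)^{32V_0}=e^t$ possible final vectors. At the end, $T\subseteq\{i:\langle v,z_i\rangle\le3/4\}\subseteq B_T$. So each final vector arises from at most $2^{t+q}$ sets $T$, and $|\mathcal G|\le2e^t4^t\le e^{4t}$.

*Large variance.* Suppose $V>V_0$, and let $\varepsilon$ be the largest value of $p_i\Delta_i$ over active indices, or zero if there are none. As in [HK26], $\varepsilon$ controls the variance. If $\varepsilon<1$, then $\bar u/(1-\varepsilon)$ has score at least one outside every $B_T$ with $T\in\mathcal G$. Hence $\|\bar u\|\ge(1-\varepsilon)\|u_T\|$ for all these $T$, and
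$$V=\mathbb E\|u_T\|^2-\|\bar u\|^2\le2\varepsilon k.$$
This inequality is trivial for $\varepsilon\ge1$. So some active index satisfies $1/p_i\le2\Delta_ik/V$.

We verify (5) for this index. Let
$$\Psi(V)=128\sqrt{kV}+\frac{tV}{V+V_0},\qquad a=1+\frac{16e^2k^2}{tV_0}.$$
Let $\pi_i(T)=\ln a$ for $i\in B_T\setminus T$, and $\pi_i(T)=0$ otherwise. Since $V>V_0$,
$$\tfrac12\Psi'(V)\ge32\sqrt{k/V}+\frac{tV_0}{8V^2}.$$
If $\Delta_i\ge1/4$, then
$$\ln(e/p_i)\le2\sqrt{4\Delta_ik/V}\le32\Delta_i^2\sqrt{k/V},$$
which gives (5). If $\Delta_i<1/4$, then Markov's inequality gives $\Pr[i\in T\mid i\in B_T]<1/2$, so $\mathbb E\pi_i\ge\frac12p_i\ln a$. Using $\ln x\le\ln a+x/a$, we get
$$\ln(e/p_i)\le\frac12\ln\frac{4e^2\Delta_i^2k^2}{V^2}\le\frac12\ln a+\frac{2e^2\Delta_i^2k^2}{aV^2}\le\frac12\ln a+\frac{tV_0\Delta_i^2}{8V^2},$$
which again gives (5).

Lemma 9 with $H=4t$ now yields
$$\ln|\mathcal F|\le4t+128k+t+2(t+q)+q\ln a.$$
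Here $a=O(1+k^2\ln m/t^2)$ and $t\ge k+q$. By the definition of $t$, the right side is $O(t)$. ∎

## 4 Soft Margin Lower Bound

In this section we prove Theorem 3. We keep the rescaling of Section 2, give every point the label $1$, and put $q=\tau m$. A vector *violates* a point if the score is below one. Let $P_S$ be the closed set of vectors that violate at most $q$ sample points, counted with multiplicity.

Put $G=k\sqrt{\ln m}/q$. The assumptions say that $C\le G\le\ln m$, so both $G$ and $m$ are large.

**Lemma 13.** *There is a finitely supported distribution on the unit ball of some $\mathbb R^{d_1}$ with the following properties.*

1. *Some vector of squared norm less than $k$ violates no point of the support.*
2. *With probability at least $0.99$ over $S$, every shortest vector in $P_S$ gives score $-1$ to points of total mass $\Omega(q\ln G/m)$.*

*Proof of Theorem 3.* Pad the points with zeros to dimension $d$. The first property gives separability. For a uniform vector in the rescaled set $\mathcal H_S^{\theta,\tau}$, the first $d_1$ coordinates have density proportional to
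$$\mathbf 1[v\in P_S]\,(k-\|v\|^2)_+^{(d-d_1)/2}.$$
If $v\in P_S$, then $(1+\varepsilon)v$ is interior to $P_S$ for every $\varepsilon>0$. Hence every neighborhood of a shortest vector meets $P_S$ in positive volume. As $d\to\infty$, the density therefore concentrates on vectors of nearly minimum norm. By compactness, eventually 99% of its mass lies within distance $1/2$ of a shortest vector. Such vectors misclassify the points in the second property. There are finitely many possible samples, so one threshold on $d$ works for all of them. ∎

It remains to prove Lemma 13. As in the existential lower bound of [GKL20], we use a coordinate shared by all points, and the errors fall on points that the sample has missed. The additional task is to make every shortest vector commit these errors.

### 4.1 The Distribution

Set
$$\Lambda=\lfloor G^{1/10}\rfloor,\quad\ell=\Big\lfloor\frac{\ln m}{100\Lambda}\Big\rfloor,\quad s=10\ell,\quad n=\Lambda s,\quad b=\lfloor q/s\rfloor,\quad\alpha=\min\Big\{\frac12,\frac k{16q\Lambda}\Big\}.$$
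Then $\frac1{20}\ln m\le n\le\frac1{10}\ln m$. Also $b\ge1$, because $q\ge\ln^{3/2}m$. The number $M=(b+1)n$ satisfies $M\le2q\Lambda$, and hence
$$8M\alpha\le k.\tag{7}$$

We work in $\mathbb R^{1+M}$. Its basis consists of $e_0$ and of vectors $e_{j,i}$, arranged in blocks $j=0,\dots,b$ with $i\in[n]$. Let $a=\sqrt{2/k}\,e_0$.

A *corner* is a vector $v$ with $\langle v,a\rangle=1$ whose other coordinates lie in $\{0,2\alpha\}$. Its *pattern* in block $j$ is the set $\{i:v_{j,i}=2\alpha\}$. For $J\subseteq[n]$ define
$$h_{j,J}=|J|\,a+\frac1{2\alpha}\Big(\sum_{i\notin J}e_{j,i}-\sum_{i\in J}e_{j,i}\Big).$$
If a corner $v$ has pattern $J'$ in block $j$, then $\langle v,h_{j,J}\rangle=|J\triangle J'|$.

For each $1\le j\le b$ and each $J$ with $|J|\le3n/4$, *mark* the pair $(j,J)$ independently with probability $\frac12\Lambda^{-3\ell}$. Given the marks, the distribution has the following points.

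| Name | Point | Mass |
|---|---|---|
| light point, for each $(j,i)$ | $(1-\alpha)a+\frac12e_{j,i}$ | $1/m$ |
| trap, for each marked pair | $\frac2\ell h_{j,J}-a$ | $\ell\ln\Lambda/m$ |
| guard, for each unmarked pair | $\frac2\ell h_{j,J}+(1-\frac2\ell)a$ | $m^{-1/2}$ |
| anchor | $a$ | the remainder |

The points other than the anchor have total mass at most $M/m+b2^nm^{-1/2}\le m^{-1/3}$. All points lie in the unit ball, since $\|a\|\le1/2$ and
$$\frac2\ell\|h_{j,J}\|\le\frac{29\Lambda}{\sqrt k}+\frac{10\Lambda}{\alpha\sqrt n}\le\frac{29\Lambda}{\sqrt k}+\max\Big\{\frac{90\Lambda}{\sqrt{\ln m}},\frac{720\Lambda^2}G\Big\}\le\frac12.$$

At a corner, the scores behave as follows.

- A light point is violated exactly when its coordinate is zero.
- The guard of $(j,J)$ is violated exactly when block $j$ has pattern $J$.
- The trap of $(j,J)$ has score $-1$ when block $j$ has pattern $J$. It is not violated when the pattern is at Hamming distance at least $\ell$ from $J$.

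The corner with no zero coordinates therefore violates nothing. By (7), its squared norm is $k/2+4M\alpha^2<k$. This proves the first property.

### 4.2 The Shortest Vectors

Let $M'$ be the number of distinct light points in $S$.

**Claim 14.** *For some choice of marks, the following hold together with probability at least $0.99$.*

1. *The anchor occurs more than $q$ times, and every guard occurs.*
2. *In each block, at least $n/4$ light points are absent and at least $n/4$ occur exactly once.*
3. *The set $P_S$ contains a corner with exactly $M'-q$ block coordinates equal to $2\alpha$.*

*Proof.* By averaging, it suffices to bound the probability over both the marks and $S$. The first statement has probability $1-o(1)$, by a Chernoff bound for the anchor and a union bound over the guards.

The total variation distance between $\mathrm{Bin}(m,p)$ and $\mathrm{Poisson}(mp)$ is at most $p$ [BH84]. At a cost of $m^{-1/3}$, we may thus treat the multiplicities of the non-anchor points as independent Poisson variables, given the marks.

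A light point is then absent with probability $1/e$, and occurs once with probability $1/e$. By Hoeffding's inequality, the second statement fails with probability at most $2(b+1)e^{-n/40}$. This is $o(1)$, since $e^{-n/40}\le m^{-1/800}$ and $b\le m^{1/1000}\sqrt{\ln m}$.

Condition on light multiplicities satisfying the second statement, and fix a block $j\ge1$. Consider the patterns obtained from the set of its sampled light points by removing $s$ points that occur once. They have size at most $3n/4$, and there are at least $(\Lambda/4)^{10\ell}$ of them. A Hamming ball of radius $2\ell$ has at most $(5e\Lambda)^{2\ell}\le\Lambda^{3\ell}$ elements. We can therefore greedily select $\Lambda^{6\ell}$ of these patterns with pairwise distances above $2\ell$.

Call a selected pattern *free* if it is marked, no other pattern within distance $\ell$ is marked, and its trap is absent from $S$. These events are independent for different selected patterns. Each has probability at least
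$$\tfrac12\Lambda^{-3\ell}\cdot\tfrac12\cdot\Lambda^{-\ell}.$$
So the block has no free pattern with probability at most $\exp(-\Lambda^{2\ell}/4)\le1/m$, where we used $\ell\ge(\ln m)^{0.9}/200$. With probability $1-o(1)$, every block $j\ge1$ has a free pattern.

Choose a free pattern in each such block. In block $0$, take the sampled light points and remove $q-bs<s$ that occur once. The resulting corner violates exactly the $q$ removed sample points, which proves the third statement. ∎

*Proof of Lemma 13.* Fix marks and a sample as in Claim 14. Note that $M'\ge(b+1)n/4>q$.

Let $v\in P_S$ and put $\beta=\langle v,a\rangle$. The anchor occurs more than $q$ times, so $\beta\ge1$. At least $M'-q$ distinct sampled light points are not violated, so
$$\|v\|^2\ge\phi(\beta):=\frac k2\beta^2+4(M'-q)\big(1-(1-\alpha)\beta\big)_+^2.$$
For $\beta\ge1$, (7) gives $\phi'(\beta)\ge k-8M\alpha(1-\alpha)>0$. Hence $\|v\|^2\ge\phi(1)$, and the corner from Claim 14 attains this value.

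Every shortest $v$ must therefore attain equality as well. It is then a corner with exactly $M'-q$ nonzero block coordinates, all belonging to sampled light points. It violates the other $q$ sampled light points, so it can violate no further sample point.

In each block $j\ge1$, the pattern of $v$ has size at most $3n/4$. This pattern must be marked, since otherwise $v$ would violate its guard, which occurs in $S$. The corresponding trap has score $-1$. These $b$ traps have total mass
$$\frac{b\ell\ln\Lambda}m\ge\frac{q\ln\Lambda}{20m}=\Omega\Big(\frac{q\ln G}m\Big).\qquad∎$$

## A Technical Lemmas

*Proof of Lemma 9.* Following [HK26], we show by induction on $|\mathcal G|$ that
$$\ln|\mathcal G|\le H+\Psi(V)+\sum_{j\text{ active}}\big(2p_j+\mathbb E\pi_j(T)\big).\tag{8}$$
The lemma is the case $\mathcal G=\mathcal F$. Inequality (8) is clear if $\ln|\mathcal G|\le H$.

Otherwise take an active index $i$ satisfying (5), and put $p=p_i$. Split $\mathcal G$ into $\mathcal G_1=\{T:i\in B_T\}$ and its complement $\mathcal G_0$. Denote their means by $\bar u_1,\bar u_0$ and their variances by $V_1,V_0$. With $h$ the binary entropy in nats,
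$$\ln|\mathcal G|=h(p)+p\ln|\mathcal G_1|+(1-p)\ln|\mathcal G_0|.$$
The law of total variance gives $V=pV_1+(1-p)V_0+g$, where
$$g=p(1-p)\|\bar u_0-\bar u_1\|^2\ge p(1-p)\Delta_i^2>0.$$
Here we used $\langle\bar u_0-\bar u_1,z_i\rangle\ge\Delta_i$. By concavity,
$$p\Psi(V_1)+(1-p)\Psi(V_0)\le\Psi(V-g)\le\Psi(V)-\Psi'(V)g.$$

The index $i$ is active in neither part, and an index active in either part is active in $\mathcal G$. After applying the induction hypothesis to both parts, it therefore suffices to show that
$$h(p)\le\Psi'(V)g+2p+\mathbb E\pi_i(T).$$
If $p>1/2$, this follows from $h(p)\le\ln2<2p$. If $p\le1/2$, it follows from $h(p)\le p\ln(e/p)$, from $g\ge p\Delta_i^2/2$, and from (5). ∎

*Proof of Lemma 10.* For $\beta\in\mathbb R^t$ let $\Phi(\beta)=\Pr[f_i(v)\le\beta_i\text{ for all }i]$. This function is nondecreasing in each coordinate and vanishes outside the nonnegative orthant. It is log-concave by Brunn–Minkowski.

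Put $\lambda=\Lambda-1$. Let $\xi_1,\dots,\xi_t$ be independent exponential variables of mean one, independent of $v$, and set $Y_i=f_i(v)+\lambda\xi_i$. Given $v$, the density of $Y$ at $\beta$ is
$$\lambda^{-t}\,\mathbf 1[f_i(v)\le\beta_i\text{ for all }i]\;e^{-\sum_i(\beta_i-f_i(v))/\lambda}.$$
In particular $\Phi(Y)>0$ almost surely. Integrating first over $v$ gives
$$\mathbb E\left[\frac{e^{-\sum_if_i(v)/\lambda}}{\Phi(Y)}\right]=\int_{\{\Phi>0\}}\lambda^{-t}e^{-\sum_i\beta_i/\lambda}\,d\beta\le1.$$
By Jensen's inequality, $\mathbb E\ln\Phi(Y)\ge-t/\lambda$. Since $\mathbb EY_i\le\Lambda$, monotonicity and log-concavity yield
$$\ln\Phi(\Lambda,\dots,\Lambda)\ge\ln\Phi(\mathbb EY)\ge\mathbb E\ln\Phi(Y)\ge-\frac t{\Lambda-1}\ge-\frac{2t}\Lambda.\qquad∎$$
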